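# A short proof of stable spike recovery from random Fourier samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of a theorem of Traonmilin, Keriven, Gribonval and Blanchard: random weighted Fourier measurements have a restricted isometry property for sums of $k$ spikes in $[-1,1]^d$ with separation $\epsilon$, so the ideal decoder recovers them stably. Errors are measured in the Gaussian kernel norm matched to the frequency distribution, of width $\sigma\le\epsilon/(6\sqrt{\ln(24k)})$. For fixed accuracy and confidence, $O(k^2d^3\log(2kd(1+1/\sigma)))$ measurements suffice. This gives their bound at the largest width they allow, and some dependence on $\sigma$ is necessary. The proof uses an elementary inequality for two-point measures and Bernstein's inequality on Euclidean nets.**

## I. Introduction

Traonmilin, Keriven, Gribonval and Blanchard [10] announced that separated spikes can be recovered off the grid from a number of random Fourier samples that is logarithmic in the resolution. Two detailed proofs of such results are known to us. Both treat more general mixture models and reach order $k^2d$, up to logarithms, with different weights.

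The first proof [5] splits a difference of two signals into almost orthogonal *dipoles*, bounds the covering numbers of the normalized secant set, and applies pointwise concentration. The second, by Belhadji and Gribonval [1], parametrizes normalized dipoles, reduces the problem to suprema of several explicit functions on $\mathbb R^d$, and proves concentration for these. Both must handle quotients by the norm of a dipole, which can tend to zero when two spikes approach each other.

In this note we avoid these quotients. One inequality (Lemma 1) bounds the interaction of any two dipoles through any $C^2$ kernel. Applied to the Gaussian, it gives almost orthogonality. Applied to the sampling error, it turns an additive approximation of the kernel into the restricted isometry property. No set of measures is covered, and the only random function to control uniformly is an average of cosines with its first two derivatives.

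The dipole decomposition comes from [5], and the idea of a deterministic reduction to functions on $\mathbb R^d$ from [1]. The net argument is that of Rahimi and Recht [8]. Derivatives of random kernels were controlled in [9] and, for dual certificates, in [7]. Differences of two unit Diracs were treated in [3]. The passage from isometry to recovery is standard [2], [4], [6]. We use none of these results as a black box.

The statement printed in [10] needs a correction to its normalization and to its logarithm. Both are described in Section II and justified in Section IV, which also treats the printed sampling law.

## II. Recovery of separated Diracs

We write $|\cdot|$ for Euclidean norms, $\mathcal B$ for the finite real measures on $\mathbb R^d$, and $\hat x(\omega)=\int e^{\mathrm j\langle\omega,t\rangle}dx(t)$. The model set, assumed nonempty, is
$$\Sigma=\Big\{\sum_{i=1}^k a_i\delta_{t_i}:\ a_i\ge0,\ t_i\in[-1,1]^d,\ |t_i-t_l|\ge\epsilon\text{ for }i\ne l\Big\}.$$
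For a kernel $F$, put
$$\langle x,x'\rangle_F=\iint F(s-t)\,dx(s)\,dx'(t).$$
Let $h(t)=e^{-|t|^2/(2\sigma^2)}$ and $\gamma=\mathcal N(0,\sigma^{-2}I)$. The Gaussian kernel norm of width $\sigma$ is given by
$$\|x\|^2=\|x\|_{(\sigma)}^2=\langle x,x\rangle_h=\int|\hat x|^2\,d\gamma .$$

Let $c_\omega^2=2+\sigma^2|\omega|^2+\sigma^4|\omega|^4$. Draw $\omega_1,\dots,\omega_m$ independently from the law proportional to $c_\omega^2\,d\gamma$, and set
$$Ax=\sqrt{Z/m}\,\big(\hat x(\omega_i)/c_{\omega_i}\big)_{i\le m},\qquad Z=1/\mathbb E[c_\omega^{-2}].$$
Then $Z=\int c_\omega^2\,d\gamma=(d+1)(d+2)$, and $\mathbb E|Ax|^2=\|x\|^2$ for all $x\in\mathcal B$.

The printed version [10] has no scalar factor, has $c_\omega$ instead of $c_\omega^2$ in the density, and uses the norm $\|h\star x\|_{L^2}=\|h\|_{L^2}\|x\|_{(\sqrt2\sigma)}$. With those conventions $A$ is not isometric in expectation. We follow the matched conventions of [1], [5].

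Given $y=Ax_0+e$, the ideal decoder returns
$$x^*\in\operatorname*{argmin}_{x\in\Sigma}|Ax-y|.\tag{1}$$
The restricted isometry property (RIP) with constant $\delta$ reads
$$(1-\delta)\|x\|^2\le|Ax|^2\le(1+\delta)\|x\|^2\qquad\text{for all }x\in\Sigma-\Sigma.\tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le\frac12$ and $0<\rho<1$, and assume*
$$\epsilon\ge6\sigma\sqrt{\ln(24k)},\tag{3}$$
$$m\ge C\,\frac{k^2d^2}{\delta^2}\Big(d\ln\frac{kd(1+1/\sigma)}{\delta}+\ln\frac1\rho\Big).\tag{4}$$
*Then (2) holds with probability at least $1-\rho$. For each $x_0\in\mathcal B$, with probability at least $1-2\rho$, every noise $e$ and every minimizer in (1) satisfy*
$$\|x^*-x_0\|\le3|e|+(1+3\rho^{-1/2})\operatorname{dist}(x_0,\Sigma),\tag{5}$$
*where $\operatorname{dist}(x_0,\Sigma)=\inf_{x\in\Sigma}\|x_0-x\|$.*

The hypothesis of [10] is $\sigma\le\sigma_k\epsilon$, with $\sigma_k=1/(2.4(\ln k+10))$. It implies (3), even with $\sqrt2\sigma$ in place of $\sigma$, because
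$$5.76(\ln k+10)^2\ge576+115\ln k\ge72\ln(24k).$$
One may therefore also keep the norm $\|h\star\cdot\|_{L^2}$ and sample with parameter $\sqrt2\sigma$. For $\sigma=\sigma_k\epsilon$, $\epsilon\le\frac12$ and fixed $\delta,\rho$, the right side of (4) is $O(k^2d^3\log(kd/\epsilon))$, which is within the bound of [10].

## III. Proof of the theorem

Rescale space by $1/\sigma$. Then $h(u)=e^{-|u|^2/2}$ and $c_\omega^2=2+|\omega|^2+|\omega|^4$. The separation becomes $3r$, with $r\ge2\sqrt{\ln(24k)}$. Differences of points of the cube lie in the centered ball $B$ of radius $R=2\sqrt d/\sigma$. For a real $C^2$ function $F$, define
$$[F]_U=\sup\{|\partial_v^lF(u)|:\ u\in U,\ |v|\le1,\ l=0,1,2\}.$$
On $U$, this bounds $F$, its gradient and the operator norm of its symmetric Hessian.

A *dipole* is a measure $\mu=a\delta_s+b\delta_t$ with $a,b\in\mathbb R$, together with its segment $I_\mu=[s,t]$. We allow $s=t$.

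**Lemma 1.** *For all dipoles $\mu,\nu$ and all $F\in C^2(\mathbb R^d)$,*
$$|\langle\mu,\nu\rangle_F|\le3\,[F]_{I_\mu-I_\nu}\,\|\mu\|\,\|\nu\|.$$

*Proof.* We first show that if $|f|\le M$ and $|\nabla f|\le M$ on $I_\mu$, then
$$\Big|\int f\,d\mu\Big|\le\sqrt3\,M\|\mu\|.\tag{6}$$
This is clear if $s=t$. Otherwise put $\kappa=h(s-t)$ and $f_\pm=f(s)\pm f(t)$. Then
$$\int f\,d\mu=\frac{(a+b)f_++(a-b)f_-}{2},\qquad \|\mu\|^2=\frac{1+\kappa}2(a+b)^2+\frac{1-\kappa}2(a-b)^2.\tag{7}$$
The inequality $e^y\ge1+y$ gives $1/(1-\kappa)\le1+2/|s-t|^2$. Hence
$$\frac{f_+^2}{2(1+\kappa)}+\frac{f_-^2}{2(1-\kappa)}\le f(s)^2+f(t)^2+\frac{f_-^2}{|s-t|^2}\le3M^2,$$
and (6) follows from (7) by Cauchy–Schwarz.

Now let $f(p)=\int F(p-q)\,d\nu(q)$. For $p\in I_\mu$ and $|v|\le1$, apply (6) to $\nu$ with the functions $F(p-\cdot)$ and $\partial_vF(p-\cdot)$. This bounds $|f|$ and $|\nabla f|$ on $I_\mu$ by $\sqrt3\,[F]_{I_\mu-I_\nu}\|\nu\|$. Applying (6) to $\mu$ and $f$ finishes the proof. ∎

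**Lemma 2.** *Under (3), for all $x\in\Sigma-\Sigma$ and all $F\in C^2(\mathbb R^d)$,*
$$|\langle x,x\rangle_F|\le12k\,[F]_B\,\|x\|^2.$$

*Proof.* The measure $x$ is carried by two $3r$-separated sets $S,T$ of $k$ points each. Match $s\in S$ with $t\in T$ when $|s-t|\le r$. Each point has at most one partner. The matched pairs and unmatched points give $x=\sum_i\mu_i$, a sum of at most $2k$ dipoles whose segments have length at most $r$.

Any two of these segments are at distance at least $r$. For two unmatched points this is immediate. If one of the dipoles is a matched pair, then the two segments contain distinct points of the same set $S$ or $T$, so their distance is at least $3r-2r$.

For $|u|\ge r$ and $|v|\le1$, the numbers $h(u)$, $\partial_vh(u)=-\langle u,v\rangle h(u)$ and $\partial_v^2h(u)=(\langle u,v\rangle^2-|v|^2)h(u)$ have modulus at most
$$|u|^2e^{-|u|^2/2}\le2e^{-|u|^2/4}\le\frac1{12k}.$$
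Put $D=\sum_i\|\mu_i\|^2$, so that $(\sum_i\|\mu_i\|)^2\le2kD$. Lemma 1 with the kernel $h$ gives
$$\big|\|x\|^2-D\big|\le\sum_{i\ne l}|\langle\mu_i,\mu_l\rangle_h|\le\frac3{12k}\,2kD=\frac D2.\tag{8}$$
Thus $D\le2\|x\|^2$. Lemma 1 with the kernel $F$ gives $|\langle x,x\rangle_F|\le3[F]_B\cdot2kD\le12k[F]_B\|x\|^2$. ∎

Put $w(\omega)=Z/c_\omega^2$. For real measures $x$,
$$|Ax|^2=\langle x,x\rangle_{h_m},\qquad h_m(u)=\frac1m\sum_{i=1}^m w(\omega_i)\cos\langle\omega_i,u\rangle .$$
To control $h_m$ we use two textbook facts [11]:

- A ball of radius $R$ in $\mathbb R^d$ has a $\theta$-net of at most $(1+2R/\theta)^d$ points.
- (Bernstein) An average of $m$ independent centered variables, bounded by $b$ and of variance at most $V$, exceeds $t$ in modulus with probability at most $2\exp(-mt^2/(2V+2bt/3))$.

**Lemma 3.** *Let the frequencies be i.i.d. with any law, and let $Z=1/\mathbb E[c_\omega^{-2}]$. For $0<\eta\le1$,*
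$$\mathbb P\big([h_m-\mathbb Eh_m]_B>\eta\big)\le6\Big(1+\frac{24Z(1+R)}\eta\Big)^{2d}e^{-m\eta^2/(11Z)}.$$

*Proof.* For $l\le2$ and $|v|\le1$, $\partial_v^lh_m(u)$ is the average of $m$ independent copies of
$$X=w(\omega)\langle\omega,v\rangle^l\cos(\langle\omega,u\rangle+l\pi/2).$$
We have $\mathbb Ew=1$ and $w(\omega)|\omega|^p\le Z$ for $0\le p\le4$. Therefore $|X|\le Z$ and $\mathbb EX^2\le Z\,\mathbb Ew=Z$. Also, $X$ is $Z$-Lipschitz in $u$ and $2Z$-Lipschitz in $v$. These bounds justify differentiation under the expectation.

Take $\theta$-nets of $B$ and of the unit ball, with $\theta=\eta/(12Z)$. Moving $u$ and $v$ to their nearest net points changes $\partial_v^l(h_m-\mathbb Eh_m)(u)$ by at most $6Z\theta=\eta/2$. At each pair of net points, Bernstein's inequality bounds the probability of a deviation above $\eta/2$ by $2e^{-m\eta^2/(11Z)}$. Sum over these pairs and the three values of $l$. ∎

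*Proof of Theorem 1.* Take $\eta=\delta/(12k)$. Since $Z\le6d^2$, condition (4) makes the probability in Lemma 3 at most $\rho$. Since $\mathbb Eh_m=h$, Lemma 2 with $F=h_m-h$ gives (2).

Elements of $\Sigma$ satisfy $\|x\|^2\ge\sum_i a_i^2$, and their positions range over a compact set. So $x_0$ has a nearest point $x_1\in\Sigma$, and under (2) the minimum in (1) is attained. Put $z=x_0-x_1$. By (2) and minimality,
$$\|x^*-x_1\|\le\sqrt2\,|A(x^*-x_1)|\le2\sqrt2\,|Ax_1-y|\le3|Az|+3|e|.$$
Since $\mathbb E|Az|^2=\|z\|^2$, Markov's inequality gives $|Az|\le\rho^{-1/2}\|z\|$ with probability at least $1-\rho$. The triangle inequality gives (5). ∎

## IV. Complements and perspectives

This section compares Theorem 1 with the wording of [10]. It is not used in the proof above. In the proofs we again rescale to unit width.

**The logarithm must involve $\sigma$** (see also [3]). Take $k=1$. The cube contains at least $1/\sigma$ points at mutual distance at least $\sigma$. Under (2), the images of their Diracs are $\frac12$-separated in the ball of radius $\sqrt Z$ of $\mathbb C^m$. Comparing volumes gives $1/\sigma\le(1+4\sqrt Z)^{2m}$. So no bound in terms of $k,d,\epsilon$ alone covers all $\sigma\le\sigma_k\epsilon$.

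**The constant in (5) can be made absolute.**

**Proposition 2.** *Under the hypotheses of Theorem 1, for each $x_0\in\mathcal B$, with probability at least $1-\rho-12kZ/m$,*
$$\|x^*-x_0\|\le3|e|+13\operatorname{dist}(x_0,\Sigma).$$

*Proof.* Assume (2). The case $z=0$ is covered above, so let $z\ne0$. Put $\xi=x^*-x_1$ and $\lambda=12kZ$. Lemma 2 with $F=w(\omega_i)\cos\langle\omega_i,\cdot\rangle$ gives $m|(A\xi)_i|^2\le\lambda\|\xi\|^2$.

The variables $Y_i=m|(Az)_i|^2/\|z\|^2$ are i.i.d. with mean $1$. So $\min(Y_i,\sqrt{\lambda Y_i})$ has mean at most $1$ and variance at most $\lambda$. By Chebyshev's inequality, its average over $i$ is at most $2$ with probability at least $1-\lambda/m$. On this event, use Cauchy–Schwarz where $Y_i\le\lambda$ and the bound on $(A\xi)_i$ elsewhere:
$$|\langle A\xi,Az\rangle|\le\sqrt2\,|A\xi|\,\|z\|+2\|\xi\|\,\|z\|\le3\sqrt2\,|A\xi|\,\|z\|.$$
Minimality gives $|A\xi|^2\le2|\langle A\xi,Az+e\rangle|$. Hence $\|\xi\|\le\sqrt2|A\xi|\le3|e|+12\|z\|$. ∎

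**The printed sampling law.** The same lemmas apply to the unmatched conventions of [10]. Below, $\lesssim$ and $\asymp$ hide absolute constants, and $N=\|\cdot\|_{(\sigma)}+\|\cdot\|_{(\sqrt2\sigma)}$.

**Proposition 3.** *Draw the frequencies from the law proportional to $c_\omega\,d\gamma$, and keep $Z=1/\mathbb E[c_\omega^{-2}]$. Assume $\sigma\le\sigma_k\epsilon$, and (4) for a sufficiently small absolute $\delta$. With probability at least $1-\rho$,*
$$|Ax|\asymp\|h\star x\|_{L^2}/\|h\|_{L^2}\qquad\text{for all }x\in\Sigma-\Sigma,$$
*so a multiple of $A$ has the RIP in the printed norm with an absolute constant below $1$. For each $x_0\in\mathcal B$, with probability at least $1-2\rho$,*
$$N(x^*-x_0)\lesssim|e|+\rho^{-1/2}\inf_{x\in\Sigma}N(x_0-x).$$

*Proof.* For $1\le\tau\le\sqrt2$, estimate (8) holds at width $\tau$ with the same dipoles. In (7), $\kappa$ becomes $\kappa^{1/\tau^2}$, which changes $1\pm\kappa$ by a factor of at most $2$. Thus $\|x\|_{(\tau)}\asymp\|x\|$ on $\Sigma-\Sigma$.

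We have $\mathbb E|Ax|^2=J(x)/J(\delta_0)$, where $J(x)=\int|\hat x|^2c_\omega^{-1}d\gamma$. Since $\max(1,|\omega|^2)\le c_\omega\le2+|\omega|^2$,
$$\frac{e^{-|\omega|^2/(d+2)}}{d+2}\le\frac1{c_\omega}\le\frac4d+e^{d/8-|\omega|^2/2}.$$
Integrate, using $\int|\hat x|^2e^{-(\tau^2-1)|\omega|^2/2}d\gamma=\tau^{-d}\|x\|_{(\tau)}^2$. With $\tau_0^2=1+2/(d+2)$, this gives
$$\|x\|_{(\tau_0)}^2\lesssim d\,J(x)\lesssim N(x)^2\qquad(x\in\mathcal B).$$
In particular $J(\delta_0)\asymp1/d$. Hence $\mathbb E|Ax|^2\lesssim N(x)^2$ on $\mathcal B$, and $\mathbb E|Ax|^2\asymp\|x\|^2$ on $\Sigma-\Sigma$.

By Jensen's inequality, $Z=\int c_\omega d\gamma\big/\int c_\omega^{-1}d\gamma\le\int c_\omega^2d\gamma\le6d^2$. So with probability at least $1-\rho$, Lemmas 2 and 3 give $\big||Ax|^2-\mathbb E|Ax|^2\big|\le\delta\|x\|^2$ on $\Sigma-\Sigma$. This proves the first claim. The second follows as in Theorem 1, with $N$ as the norm. ∎

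For this law, no recovery bound with a dimension-free constant holds in the printed norm alone. Take $k=\sigma=1$ and $e=0$. Let $\hat x_0$ be smooth, even and $[0,1]$-valued, equal to $1$ for $|\omega|^2\le0.6d$ and to $0$ for $|\omega|^2\ge0.8d$. Let $d\to\infty$ with $m$ polynomial in $d$. The sampled values of $|\omega|^2/d$ concentrate exponentially near $1$, so with probability tending to one, $Ax_0=0$ and $x^*=0$ is a minimizer. However, $\|\cdot\|_{(\sqrt2)}$ integrates against $\mathcal N(0,I/2)$, under which $|\omega|^2/d\to\frac12$. Hence $\|x^*-x_0\|_{(\sqrt2)}\to1$, while $\|x_0-\delta_0\|_{(\sqrt2)}\to0$.

**Perspectives.** The factor $k^2$ in (4) arises because we ask for kernel accuracy of order $1/k$. Our argument therefore leaves open the question in [10] of a bound nearly linear in $kd$. Can (6) be combined with the chaining arguments of discrete compressed sensing to reach that bound by a comparably short proof?
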